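# Transmission in Deep Fade for Random Access Over Gilbert-Elliott Channels: Tight Asymptotics of the Stable Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely random access can approach centralized scheduling over slowly varying Gilbert-Elliott channels. Users share a slot clock, but each observes only its own queue, channel state and acknowledgments. There is no multipacket reception. A packet sent alone in the good state succeeds with probability strictly between zero and one, while a packet sent in the bad state always fails and still causes collisions. The channels switch with probability of order $\epsilon$ per slot, and $\epsilon\to0$. For any fixed number $N\ge2$ of users, we show that the best protocol falls short of the centralized normalized sum throughput by $\Theta(\epsilon\log(1/\epsilon))$. Reaching this order requires transmitting in the bad state: every protocol that stays silent there loses $\Omega(\sqrt\epsilon)$. For two symmetric users we find the exact leading constant, by an explicit protocol and a converse that allows unlimited memory and shared randomness.

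## I. Introduction

Random access lets users share a receiver without a scheduler, and a basic question is how much throughput this costs. For ALOHA [1], the two-user stability problem was studied by Tsybakov and Mikhailov [2] and by Rao and Ephremides [3]. Adireddy and Tong [4] allowed transmission probabilities to depend on local channel state information. Fanous and Ephremides [5] analyzed such transmission control for two users over Gilbert-Elliott channels. They found that users should not transmit in the bad state, and they gave a stability region that depends on the channel dynamics only through the stationary probabilities. However slow the fading, that region stays a constant distance from the centralized region of Tassiulas and Ephremides [6].

Other works give the users memory or more information. Huang and Lau [7] exploit Markov fading through feedback broadcast to all users. Park and van der Schaar [8] study protocols with memory on a channel without fading. Yun, Shin and Yi [9] approach the centralized region using perfect carrier sensing that is fast relative to the fading. To our knowledge, the optimal rate of approach was not known for users who have only the information available in [5].

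In this paper we keep the collision model of [5] and optimize over all protocols that use this information and a common slot clock. For $N\ge2$ users with good-state success probabilities in $(0,1)$, the gap to the centralized normalized sum throughput is $\Theta(\epsilon\log(1/\epsilon))$ as the switching rate $\epsilon$ tends to zero. Silence in the bad state, which is the right choice for ALOHA, forces a gap of $\Omega(\sqrt\epsilon)$. Our main result is that for two symmetric users the optimal gap is

$$\left(\frac{15}{2}+o(1)\right)\pi_1^2\,a\epsilon\,\frac{\ln(1/\epsilon)}{\ln(1/(1-f))},$$

where $\pi_1$ is the stationary probability of the good state, $a\epsilon$ is the probability of leaving it, and $f$ is the success probability in it.

Several ingredients come from earlier work. Signaling by deliberate collisions, repeated logarithmically often when collisions cannot be sensed, was used for multiplayer bandits by Boursier and Perchet [10]. Our converses use change of measure as in quickest detection [11] and the rectangle argument of communication complexity [12]. A logarithmic price for an unknown starting time also appears in asynchronous communication [13]. The square-root tradeoff in Section IV is the one familiar from inspection scheduling [14].

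Section II describes the model. Section III finds the order of the gap for $N$ users, and Section IV treats protocols that are silent in the bad state. Section V gives the exact constant for two symmetric users, and Section VI concludes. Proofs are in the appendices.

## II. System Model

There are $N\ge2$ users and one destination. User $i$ has Bernoulli arrivals of rate $\lambda_i$ and an infinite buffer, initially empty. Its channel $C_i(t)$ is a stationary Markov chain on the good state $1$ and the bad state $0$. A *fade* $1\to0$ has probability $a_i\epsilon$ and a *recovery* $0\to1$ has probability $b_i\epsilon$, where $a_i,b_i>0$. Thus $\pi_1^{(i)}=1-\pi_0^{(i)}=b_i/(a_i+b_i)$. We call a user good or bad according to its channel, and write $\pi(G)$ for the probability that the set of good users is $G$.

Let $X_i(t)=1$ if user $i$ transmits in slot $t$, and $X_i(t)=0$ otherwise. Its acknowledgment (ACK) is

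$$Y_i(t)=X_i(t)\,C_i(t)\,Z_i(t)\prod_{j\ne i}(1-X_j(t)).\tag{1}$$

The $Z_i(t)$ are i.i.d. over time with mean $f_i\in(0,1)$, and $Z_i(t)=0$ is called an *erasure*. All arrival, channel and erasure processes are independent. As in equation (1) of [5], a bad user's transmission collides with any other transmission.

A *protocol* chooses $X_i(t)$ from $t$, a shared random seed, user $i$'s arrivals, its channel states up to $t$, and its ACKs before $t$. It may depend on all system parameters. A user may send dummy packets, which are acknowledged like real ones. The system is *stable* if the queue lengths are bounded in probability.

For a centralized scheduler, the supremum of the normalized sum throughput $\sum_i\lambda_i/f_i$ is $S=1-\prod_i\pi_0^{(i)}$. We study the gap

$$\Delta(\epsilon)=S-\sup\Big\{\sum_i\lambda_i/f_i:\ \text{some protocol stabilizes }\lambda\Big\}.$$

All limits are as $\epsilon\to0$ with $N,a_i,b_i,f_i$ fixed. We write

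$$L=\ln(1/\epsilon),\qquad d_i=\ln\frac1{1-f_i}.$$

A slot is *lost* if some user is good but no good user transmits alone. A queue holds at most $t$ packets at time $t$, so a stable queue has mean length $o(t)$. Since $Z_i(t)$ is independent of the decisions in slot $t$, stability implies

$$\sum_i\frac{\lambda_i}{f_i}\le S-\limsup_{t\to\infty}\frac1t\,\mathbb E[\text{lost slots up to }t].\tag{2}$$

Our constructions ignore the queues and use dummy packets when needed. Each, together with the channels and the clock phase, forms a finite Markov chain with one recurrent class. By Loynes' theorem [15], a queue with jointly stationary ergodic arrivals and service is stable when the arrival rate is below the service rate. Hence $\Delta$ is at most the long-run fraction of slots lost by either construction.

## III. Stable Throughput of N Users

For the converse, divide time into *windows* of $T=\lfloor\epsilon^{-1}L^{-2}\rfloor$ slots. Condition on the seed, on all arrivals, and on everything before a window. Each user then follows a deterministic rule based on its own channel states and ACKs within the window. Let $V(G)$ be the minimum, over such rules, of the expected number of lost slots when the good set just before the window is $G$. By (2),

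$$\Delta(\epsilon)\ge\frac1T\sum_G\pi(G)V(G).\tag{3}$$

A *scenario* is a path of all channels over the window. The *static* scenario has no transitions. Since $\epsilon T\to0$, a scenario with at most two transitions has probability $1-o(1)$ times the product of their transition probabilities, uniformly in their times.

We first measure how well erasures imitate collisions. Fix a scenario, an interval throughout which user $i$ is good, and the history before that interval. The *solo run* of user $i$ is its behavior on the interval when it receives the ACKs $X_iZ_i$, as if nobody else transmitted.

An ACK string $y$ for user $i$, together with the other users' erasure variables $Z_{-i}$, determines everyone's actions: feed $y$ to user $i$ and apply (1) to the others. Let $K$ be the resulting number of collisions involving user $i$. Call $(y,Z_{-i})$ *compatible* if $y$ shows no success in those slots.

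*Lemma 1:* For every function $\phi\ge0$,

$$\mathbb E\big[e^{-d_iK}\phi(y,Z_{-i})\big]=\mathbb E_{\rm solo}\big[\phi(y,Z_{-i})\mathbf 1\{\text{compatible}\}\big],$$

where $y$ is the actual ACK string on the left and that of the solo run on the right.

*Proof:* See Appendix A.

When one of two good users fades, the survivor needs about $L/d_i$ collisions before it can afford to change its behavior. Meanwhile the faded user's slots go unused. The next lemma accounts for both losses.

*Lemma 2:*

$$V(\{1,2\})\ge\left(\frac72-o(1)\right)\frac{\min(a_1,a_2)}{\max(d_1,d_2)}\,\epsilon LT.$$

*Proof:* See Appendix B.

For achievability, a user announces each change of its channel by jamming, and the good users then identify one another.

*Lemma 3:* For every nonempty $G$, fix positive rational shares $\theta_i(G)$, $i\in G$, summing to one. There is a protocol that stabilizes all $\lambda$ with

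$$\lambda_i<f_i\sum_{G\ni i}\pi(G)\theta_i(G)-O(\epsilon L),\qquad i=1,\dots,N.$$

The implied constant may depend on the shares.

*Proof:* See Appendix C.

Combining (3) with Lemmas 2 and 3 gives the order of the gap.

**Theorem 1:** For any fixed $N\ge2$, $a_i,b_i>0$ and $f_i\in(0,1)$,

$$\Delta(\epsilon)=\Theta\big(\epsilon\ln(1/\epsilon)\big).$$

The logarithm is caused by erasures. If every $f_i$ were $1$, the protocol of Appendix C with blocks of one slot would lose only $O(\epsilon)$.

## IV. Effect of Silence in the Bad State

Let $\Delta_{\rm sil}(\epsilon)$ be the gap when only protocols that never transmit in the bad state are allowed. Under such a protocol, a user can discover a fade only by trying a slot that would otherwise have been a collision.

**Theorem 2:** Under the assumptions of Theorem 1,

$$\Delta_{\rm sil}(\epsilon)\ge(1-o(1))\,\pi(\{1,2\})\sqrt{2\min(a_1,a_2)\,\epsilon}.$$

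*Proof:* See Appendix D.

Hence every order-optimal protocol must transmit at times when the sender knows that its packet cannot be received.

## V. Exact Analysis of the Symmetric Two-User System

Now let $N=2$, with common parameters $a,b,f,d,\pi_0,\pi_1$. In the region given in [5], the supremum of the normalized sum throughput is $\max(\pi_1,2\pi_0\pi_1)$. This leaves a gap of $\min(\pi_0\pi_1,\pi_1^2)$.

Lemma 2 charges $\frac74L/d$ slots, on average, to a fade that leaves one good user. We must also account for a recovery while the other user is good. Its cost has two sources. The incumbent must rarely yield slots to an absent user, and the recovery time is one of about $1/\epsilon$ possibilities. The newcomer could reduce this uncertainty by waiting for an agreed slot, but waiting is costly because it may be alone. The next lemma shows that no such strategy lowers the cost below $2L/d$.

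*Lemma 4:* In the symmetric two-user system,

$$V(\{1\})=V(\{2\})\ge(2-o(1))\,b\epsilon LT/d.$$

*Proof:* See Appendix E.

One protocol attains both costs. Put $c=\lceil\sqrt L\rceil$ and $n=\lceil L/d\rceil+c$. Divide time into blocks of $n$ slots, owned alternately by users 1 and 2. A good user is in one of two modes. In FULL it transmits in every slot and counts its consecutive failures, starting from zero on entry. In SHARE it transmits in its own blocks.

- **R1.** A user that recovers, or is initially good, enters FULL.
- **R2.** When user 2's count reaches $2n+c$, it enters SHARE. It stays silent for its first $c$ slots there (the *pause*).
- **R3.** When user 1 has a success in FULL after at least $2n$ consecutive failures, it enters SHARE. Its count can be capped at $2n$.
- **R4.** A user that transmits through a whole block in SHARE without a success enters FULL.
- **R5.** After a fade, a user jams throughout the first block of the other user that begins at least $2c$ slots later. It is otherwise silent while bad. Recovery cancels the jam.

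*Lemma 5:* This protocol loses a long-run fraction of at most $(\frac{15}2+o(1))\pi_1^2a\epsilon L/d$ of the slots.

*Proof:* See Appendix F.

**Theorem 3:** For two symmetric users with fixed $a,b>0$ and $f\in(0,1)$,

$$\lim_{\epsilon\to0}\frac{\Delta(\epsilon)}{\epsilon\ln(1/\epsilon)}=\frac{15}{2}\cdot\frac{\pi_1^2\,a}{\ln(1/(1-f))}.$$

*Proof:* By (3) and Lemmas 2 and 4,

$$\Delta\ge\left(\tfrac72\pi_1^2a+4\pi_0\pi_1b-o(1)\right)\epsilon L/d.$$

Since $\pi_0b=\pi_1a$, this matches Lemma 5. ∎

The form of the time sharing affects the constant. If the users alternated slot by slot, $n$ jammed slots would be interleaved with $n$ unused ones, and a fade would cost about $2n$. Alternating in blocks of length $n$ reduces this to about $7n/4$. Lemma 2 shows that no adaptive schedule does better to leading order.

## VI. Conclusion

Over slow Gilbert-Elliott collision channels with erasures, local channel states, ACKs and a common clock bring the normalized sum throughput to within $\Theta(\epsilon\log(1/\epsilon))$ of its centralized value, and no closer. Transmission in deep fade is necessary to reach this order. For two symmetric users, a fade that leaves one good user costs $\frac74L/d$ slots and a recovery that joins one costs $2L/d$, to leading order. The constructions rely on faded transmissions causing collisions, as they do in [5]. We have not determined the leading constant for asymmetric users or for $N>2$.

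## Appendix A: Proof of Lemma 1

Fix $Z_{-i}$. The part of $y$ before a slot determines all actions in that slot. If user $i$ is silent or transmits alone, its next ACK has the same law in the actual and solo runs. If it collides, the ACK is zero with probability $1$ in the actual run and $e^{-d_i}$ in the solo run. So an incompatible string has actual probability zero, and a compatible string has $e^{d_iK}$ times its solo probability. Summing over $y$ and averaging over $Z_{-i}$ gives the identity. ∎

## Appendix B: Proof of Lemma 2

In this appendix, let $d=\max(d_1,d_2)$ and

$$n=\lfloor(L-6\ln L)/d\rfloor,\qquad H=\lceil L^2\rceil,\qquad\gamma=\epsilon L^5.$$

*Step 1: An inequality for schedules.* Let $\sigma\in\{1,2\}^H$ and $\{i,j\}=\{1,2\}$. Let $A_i(\tau)$ count the positions $s\ge\tau$ such that $\sigma_s=j$ and $[\tau,s]$ contains fewer than $n$ letters $i$. Define

$$g_i(\tau)=\min\big\{n+A_i(\tau),\ \#\{s\ge\tau:\sigma_s=j\}\big\}.$$

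Note that $g_i\ge A_i$. We claim that, uniformly in $\sigma$,

$$\sum_{\tau=1}^H\big(g_1(\tau)+g_2(\tau)\big)\ge\left(\tfrac72-o(1)\right)nH.\tag{4}$$

Put $h=\lceil3\sqrt{nH}\rceil+n=o(H)$. Suppose some $h$ consecutive positions contain fewer than $n$ letters $i$. They then contain at least $3\sqrt{nH}$ letters $j$. Every pair $\tau\le s$ of these is counted in $\sum_\tau A_i(\tau)$, which is therefore at least $9nH/2$, and (4) holds.

Otherwise, any $h$ consecutive positions contain at least $n$ of each letter. For $\tau\le H-2h$, the positions counted by $A_i(\tau)$ lie in $[\tau,\tau+h)$, and at least $n$ further letters $j$ follow. Hence $g_i(\tau)=n+A_i(\tau)$ for these $\tau$, and the left side of (4) is at least

$$2n(H-2h)+\sum_\tau\big(A_1(\tau)+A_2(\tau)\big).$$

The last sum counts pairs $(\tau,s)$ of two kinds.

- *Pairs with $\sigma_\tau\ne\sigma_s$.* Each $s>h$ pairs with the $n-1$ nearest preceding positions that carry the other letter. This gives at least $(n-1)(H-h)$ pairs.
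- *Pairs with $\sigma_\tau=\sigma_s$.* Let $H_i$ be the number of letters $i$. Deleting every $n$th letter $i$ cuts $\sigma$ into at most $H_i/n+1$ pieces, and all pairs of letters $j$ within a piece are counted. Two applications of Cauchy-Schwarz bound the number of such pairs below by

$$\frac n2\left(\frac{H_1^2}{H_2+n}+\frac{H_2^2}{H_1+n}\right)\ge\frac n2\cdot\frac{H^2}{H+2n}.$$

The total is at least $(2+1+\frac12-o(1))nH$, proving (4).

*Step 2: The users follow a fixed schedule over most segments.* The bound to be proved is $O(1/L)$, so we may assume that the rules have expected loss at most $L^{-1/2}$. The expected loss in the static scenario is then below $1$.

Cut the window into $M=\lfloor T/H\rfloor$ segments of $H$ slots, ignoring the remainder. In the static scenario, call a segment *clean* if, given its preceding history, it contains a lost slot with probability at most $\gamma$. The expected number of other segments is at most $1/\gamma=o(M)$.

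Fix a clean segment and its preceding history. The solo run of user $i$ gives a word $\sigma^{(i)}$, with letter $i$ where it transmits and the other letter elsewhere. The two words are independent, being functions of $Z_1$ and $Z_2$ respectively. If no slot is lost, both users perform their solo runs and the words agree. Thus

$$\sum_\sigma\mathbb P(\sigma^{(1)}=\sigma)\,\mathbb P(\sigma^{(2)}=\sigma)\ge1-\gamma.$$

Some fixed $\sigma$ therefore satisfies $\mathbb P(\sigma^{(1)}=\sigma)\ge1-\gamma$, and hence $\mathbb P(\sigma^{(2)}=\sigma)\ge1-2\gamma$.

*Step 3: The cost of a fade.* Consider the scenario whose only transition is a fade of user $j$ at position $\tau$ of this segment. Before the fade it agrees with the static scenario. So, with probability at least $1-\gamma$, the segment has no collision before $\tau$.

The event that the survivor $i$ first departs from $\sigma$ at position $t$ is determined by its earlier ACKs. Apply Lemma 1 to this event and sum over $t$. The probability that user $i$ departs from $\sigma$ before suffering $n$ collisions in the segment is at most $2\gamma e^{dn}\le2/L$.

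Exclude these two exceptional events. From $\tau$ on, every slot in which user $i$ is silent or collides is lost. If it suffers at least $n$ collisions, the first $n$ occur at letters $i$ from $\tau$ on, so it loses at least $n+A_i(\tau)$ slots. Otherwise it follows $\sigma$ to the end and loses every remaining slot marked $j$. In both cases the loss is at least $g_i(\tau)$.

Each of these scenarios has probability at least $(1-o(1))\min(a_1,a_2)\epsilon$. Summing over $j$, $\tau$ and the segments, and averaging over histories, (4) gives

$$V(\{1,2\})\ge\left(\tfrac72-o(1)\right)\min(a_1,a_2)\,\epsilon\,nHM.$$

Since $HM\sim T$ and $n\sim L/d$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

Let $D\ge N^2$ be a common denominator of the shares, and let $n=\lceil2L/\min_id_i\rceil$. A *frame* consists of $D$ blocks of $n$ slots and has length $F=Dn$. An *epoch* consists of $\lceil1/(\epsilon F)\rceil$ frames. For each nonempty $G$, fix an assignment of the blocks that gives $D\theta_i(G)$ of them to each $i\in G$. Separately, associate a distinct block with each pair of users.

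A user's *status* in a frame is its channel state in the first slot. It has three possible actions besides silence.

- *Roll call.* User $i$ transmits in the blocks of the pairs containing it. It sets $G_i$ to consist of itself and those $j$ for which block $\{i,j\}$ gave it no success.
- *Data.* User $i$ transmits in its blocks of the assignment for $G_i$.
- *Alarm.* The user transmits throughout the frame.

In the first frame of an epoch, users with good status make a roll call and the rest are silent. In later frames, a user whose status has just changed sends an alarm. Any other user with bad status is silent. Any other user with good status makes a roll call if its previous frame was an alarm or a data frame without a success, and otherwise sends data.

Call an epoch *regular* if its first two frames contain no transition, its transitions are more than $4F$ slots apart, and no $Z_i$ vanishes on a whole block. By a union bound, an epoch is irregular with probability at most

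$$O(\epsilon F)+O(\epsilon^{-1}\cdot\epsilon^2F)+O(\epsilon^{-1}\cdot\epsilon^2)=O(\epsilon L).$$

In a regular epoch, the first roll call gives every good user the true good set. A transition causes an alarm in the same or the next frame. The alarm denies all other good users a success, so all good users make a roll call together and again learn the true set. No other roll calls occur.

Thus, outside the first frame and at most three frames per transition, the protocol agrees with the centralized scheduler that uses the assignment for the true good set. An epoch has $O(1)$ transitions on average. Including irregular epochs, the two schedules differ in an expected fraction $O(\epsilon L)$ of the slots. The centralized scheduler serves user $i$ at rate $f_i\sum_{G\ni i}\pi(G)\theta_i(G)$, which proves the lemma. ∎

## Appendix D: Proof of Theorem 2

Start a window with good set $\{1,2\}$, let $a=\min(a_1,a_2)$, and fix all erasures. Suppose the static run has $K$ collisions. For a slot $\tau$, let $u$ be the first of these at or after $\tau$, with $u=T+1$ if there is none.

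If one user fades at $\tau$ and falls silent, the survivor has the same actions and ACKs on $[\tau,u)$ as in the static run. Its silent slots there are lost. In the static run, each slot of $[\tau,u)$ has at least one of the two users silent. So the losses for the two possible fades add up to at least $u-\tau$.

The collision-free slots form at most $K+1$ runs, so the sum of $u-\tau$ over $\tau$ is at least $(T-K)^2/(2(K+1))$. Adding the static loss, the expected loss in the window is at least

$$(1-o(1))\min_{0\le K\le T}\left\{K+\frac{a\epsilon(T-K)^2}{2(K+1)}\right\}.$$

Either $K\ge T\sqrt{2a\epsilon}$, or $K=o(T)$ and the AM-GM inequality bounds the braces below by $(T-K)\sqrt{2a\epsilon}-1$. Since $T\sqrt\epsilon\to\infty$, the minimum is at least $(1-o(1))T\sqrt{2a\epsilon}$. Now apply (3), restricted to rules that are silent in the bad state. ∎

## Appendix E: Proof of Lemma 4

Start with user 1 bad and user 2 good. Set

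$$T_0=\lceil\epsilon^{-1}L^{-3}\rceil,\qquad W=\lceil\epsilon^{-1}L^{-9}\rceil,\qquad n=\lfloor(2L-26\ln L)/d\rfloor.$$

Write $\mathbb P_0$ for the static scenario, and $\mathbb P_\tau$ for the scenario whose only transition is a recovery of user 1 at $\tau$. For $s\ne\tau$, let $\Lambda(s,\tau)$ be the expected loss when, in addition, user 2 fades at $s$.

As before, we may assume that the overall expected loss is at most $L^{-1/2}$. For small $\epsilon$, the expected static loss is then below $1$, and

$$\sum_{s\ne\tau}\Lambda(s,\tau)\le\epsilon^{-2}.\tag{5}$$

Until it recovers, user 1 receives no successes and acts deterministically. Any transmission in this period would lose a slot in the static scenario, so user 1 is silent until recovery. Thus $\mathbb P_0$ describes the solo run of user 2. If $I$ is the number of slots in which user 2 is silent, then

$$\mathbb E_0I<1.\tag{6}$$

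*Step 1: A newcomer that is alone rarely waits.* Let $k_\tau$ be the expected number of silent slots in user 1's solo run on $[\tau,\tau+W)$ after recovery at $\tau$. Call $\tau$ *typical* if $2T_0\le\tau\le T-T_0$ and $k_\tau\le2L^6$. We show that all but $o(T)$ slots are typical.

By (5), some $s\le T_0$ satisfies

$$\sum_{\tau>s}\Lambda(s,\tau)\le\epsilon^{-1}L^3.\tag{7}$$

Let $J$ be the set of slots in which user 2 transmits after fading at $s$. It is a function of $Z_2$ before $s$, so it depends neither on $\tau>s$ nor on $Z_1$.

By (7), some $\tau_0\in(T_0,2T_0]$ has $\Lambda(s,\tau_0)\le L^6$. In that scenario every slot of $J$ from $\tau_0$ on is lost, so $\mathbb E|J\cap[2T_0,T]|\le L^6$. Consequently, there are at most $2WL^6=o(T)$ values $\tau\ge2T_0$ for which $J$ meets $[\tau,\tau+W)$ with probability above $1/2$.

When $J$ misses this interval, user 1 performs its solo run there and its silent slots are lost. Hence $\Lambda(s,\tau)\ge k_\tau/2$ for all remaining $\tau\in[2T_0,T-T_0]$. By (7), only $o(T)$ of these have $k_\tau>2L^6$.

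*Step 2: The incumbent must yield many slots.* Under $\mathbb P_\tau$ with $\tau$ typical, let $R$ be the number of transmissions of user 1 and $K$ the number of collisions. User 1 is silent in at least $T_0-R$ slots of $(\tau,T]$, and these form at most $R+1$ runs.

Suppose user 2 fades during such a run. With the same erasures, user 1 remains silent to the end of the run, because a silent user learns nothing. Those slots are lost. For small $\epsilon$, it follows that

$$\sum_{s>\tau}\Lambda(s,\tau)\ge\mathbb E_\tau\frac{(T_0-R)_+^2}{2(R+1)}\ge\frac{T_0^2}{5W}\,\mathbb P_\tau(R\le2W).$$

By (5), the sum of $\mathbb P_\tau(R\le2W)$ over typical $\tau$ is at most $5WL^6=o(T)$. Since $R\le I+K$ and $n\le W$,

$$\sum_{\tau\text{ typical}}\mathbb P_\tau(K\le n,\ I<W)=o(T).\tag{8}$$

*Step 3: Few recovery times explain the same ACKs.* Let $y$ be the ACK string of user 2. Say that $\tau$ is *plausible at* $t$ if the part of $(y,Z_1)$ before $t$ is compatible, in the sense of Lemma 1, in scenario $\mathbb P_\tau$.

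Fix a typical $\tau$ and $1\le w\le W$. Under $\mathbb P_\tau$, let $K_w$ count the collisions in $[\tau,\tau+w)$, and let $I_1,I_2$ count the two users' silent slots there. Then $w\le I_1+I_2+K_w$. Applying Lemma 1 to each user in turn, and using (6),

$$\mathbb E_\tau[e^{-dK_w}I_1]\le2L^6,\qquad\mathbb E_\tau[e^{-dK_w}I_2]\le1.$$

Also $K_we^{-dK_w}\le1/d$. Adding these bounds and using Lemma 1 for user 2 with $\phi=1$,

$$\mathbb P_0(\tau\text{ is plausible at }\tau+w)=\mathbb E_\tau e^{-dK_w}\le3L^6/w.$$

For $w>W$ the probability is at most $3L^6/W$, because plausibility cannot be regained once lost.

Let $B_t$ be the number of typical $\tau<t$ that are plausible at $t$. Then

$$\mathbb E_0B_t\le3L^6\Big(\sum_{w\le W}\frac1w+\frac TW\Big)\le4L^{13}.$$

The variable $B_\tau$ depends only on $(y,Z_1)$ before $\tau$, which has the same law under $\mathbb P_0$ and $\mathbb P_\tau$. Therefore

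$$\mathbb P_\tau(B_\tau\ge L^{14})\le4/L.\tag{9}$$

*Step 4: Summing over recovery times.* For typical $\tau$, let

$$U_\tau=\{K\le n,\ I\ge W,\ B_\tau<L^{14}\},$$

viewed as a set of pairs $(y,Z_1)$, with $K$ computed in scenario $\mathbb P_\tau$. Let $U'_\tau$ be the subset on which $\tau$ is plausible at $T+1$. By Lemma 1,

$$\mathbb P_\tau(U_\tau)\le e^{dn}\,\mathbb P_0(U'_\tau).$$

A pair $(y,Z_1)$ belongs to at most $L^{14}+1$ of the sets $U'_\tau$. Indeed, if $\tau^*$ is the largest such index, all the others are counted by $B_{\tau^*}<L^{14}$. Every $U'_\tau$ also requires $I\ge W$, which by (6) has $\mathbb P_0$-probability at most $1/W$. Hence

$$\sum_{\tau\text{ typical}}\mathbb P_\tau(U_\tau)\le\frac{e^{dn}(L^{14}+1)}{W}\le2\epsilon^{-1}L^{-3}=o(T).$$

Together with (8), (9) and Step 1, this gives $\sum_{\tau=1}^T\mathbb P_\tau(K\le n)=o(T)$. Each collision is a lost slot, and each of these scenarios has probability $(1-o(1))b\epsilon$. Thus $V(\{2\})\ge(1-o(1))b\epsilon Tn$, where $n\sim2L/d$. Symmetry gives the same bound for $V(\{1\})$. ∎

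## Appendix F: Proof of Lemma 5

Here $n$ and $c$ are as in Section V, so that

$$c=o(n),\qquad ne^{-dc}=o(1),\qquad ne^{-dn}=o(\epsilon).$$

Call an interval of $20n$ slots *calm* if neither $Z_i$ has $c$ consecutive zeros in it. This has probability $1-o(1)$.

Call the system *settled* in either of the following cases.

- Both users are good and in SHARE, the pause is over, and the owner of the current block has had no collision in that block while in SHARE.
- Exactly one user is good, it is in FULL, its count includes no collision, and the other user has no jam pending or in progress.

A settled system loses no slots. Without a channel transition, leaving the first case requires a run of $n$ erasures, and leaving the second requires a run of $2n$ erasures.

*Claim A:* From any state, if both users remain good through a calm interval, the system settles within it.

First suppose user 1 applies R3. User 2 was silent in that slot, so it is in SHARE and is either pausing or outside its own block. The system is then settled as soon as any pause ends.

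Next suppose user 1 is in FULL in one of the first $6n$ slots. Until it applies R3, every transmission of user 2 fails. So user 2 is in SHARE within $2n+c$ slots, and enters FULL by R4 within another $3n+c$ slots. Then come $2n+c$ collisions and the pause, during which user 1 succeeds and applies R3. The total time is below $20n$.

Otherwise user 1 is in SHARE for the first $6n$ slots. User 2 cannot remain in FULL through the first $3n$ slots, nor enter FULL by R4 in slots $2,\dots,5n$. Either event would jam a whole block of user 1 and put it in FULL by slot $6n$. So both users are in SHARE during $[3n,5n]$, and the system is settled at the block boundary in $[4n,5n)$.

*Claim B:* Suppose exactly one user is good, and either it has just recovered or the other has just faded. If the channels stay fixed through a calm interval starting then, the system settles within it.

The bad user transmits within at most one block. A user that has just recovered therefore sees at most $n+2c<2n$ consecutive failures and stays in FULL.

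After a fade, the first $2c$ slots are free of collisions. A survivor in FULL has a success or leaves FULL within $c$ slots, so any pause ends within $2c$ slots. When the jam starts, the survivor is thus either in FULL with count below $c$, or in SHARE and not pausing. In the first case it stays in FULL, and in the second it enters FULL by R4. In all cases the good user has a success within $c$ slots after the jam, and the system is settled.

We now count losses. An *unsettled period* is a maximal interval of unsettled slots with a constant, nonempty good set. Every lost slot lies in such a period. Below, the *rate* of an event is its long-run expected number of occurrences per slot.

Channel transitions are independent of the erasures and, given the channel state, of the past. So any period has expected length $O(1/\epsilon)$, even conditionally on the erasures.

By applying Claim A to successive intervals, a period with two good users has expected length $O(n)$. Such periods begin only at transitions or after $n$ consecutive erasures, so they have rate $O(\epsilon)$. They therefore occupy a fraction $O(\epsilon n)$ of the time.

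*Periods with one good user.* These have three kinds of causes.

1. A fade from a settled state with two good users, when the survivor has no run of $n$ erasures within $4n$ slots of the fade. The survivor stays in SHARE until the jam ends, and the system then settles. The loss is $n$ plus the number of slots owned by the faded user between the fade and the jam. This equals $2n$ for a fade in the survivor's block, and averages $3n/2+O(c)$ over the positions in the faded user's block. Fades with both users good have rate at most $2\pi_1^2a\epsilon$ and are uniformly distributed over the $2n$ clock phases. The contribution to the lost fraction is at most

$$2\pi_1^2a\epsilon\left(\tfrac74n+O(c)\right).\tag{10}$$

2. A fade excluded in case 1 by its erasures, or a run of $2n$ erasures. These have rate $O(\epsilon ne^{-dn}+e^{-2dn})=o(\epsilon^2)$ and contribute $o(\epsilon)$.

3. A fade from an unsettled state with two good users, or a recovery at most $4n$ slots after the other user's fade, including a simultaneous one. These have rate $O(\epsilon^2n)$. By Claim B, the resulting period has expected length at most $20n+o(1)\cdot O(1/\epsilon)=o(1/\epsilon)$. They contribute $o(\epsilon n)$.

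Any other recovery that leaves exactly one user good is settled immediately, because a jam ends within $4n$ slots of its fade. Periods in case 1 last at most $4n$ slots, so periods with one good user also occupy a fraction $O(\epsilon n)$ of the time.

*Periods with two good users.* Call such a period *normal* if it begins with a single recovery, the system was settled just before it, and the preceding $20n$ slots were calm. All other periods have total rate

$$O(\epsilon^2)+O(\epsilon)\big(O(\epsilon n)+o(1)\big)+O(e^{-dn})=o(\epsilon),$$

and contribute $o(\epsilon n)$.

A normal period starts with both users in FULL and both counts below $c$. There follow between $2n$ and $2n+c$ collisions, and then user 2 pauses. If the first $20n$ slots are calm, user 1 applies R3 during the pause, and the period lasts at most $2n+2c$ slots. Otherwise its conditional expected length is $O(n)$ by Claim A. Its expected length is therefore at most $(2+o(1))n$. Normal periods have rate at most $2\pi_0\pi_1b\epsilon=2\pi_1^2a\epsilon$, so they contribute at most

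$$(4+o(1))\,\pi_1^2a\epsilon n.\tag{11}$$

Adding (10), (11) and the $o(\epsilon n)$ terms, and using $n\sim L/d$, proves the lemma. ∎
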